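# Limits of Radius Calibration for Parameter-Space Wasserstein-2 Ambiguity Sets of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Mehrotra robustify a linear chance constraint over all Gaussian mixtures that have a mixing law within quadratic transport cost $\rho$ of a nominal one, on a compact set of means and covariances. We determine how small $\rho$ can be if this set, built from $N$ samples, must contain the true mixture with a fixed confidence above $1/2$, whatever its number of components. Suppose first that the dimension is $n\ge2$, the means range over a polytope and the covariances over a semidefinite interval, both with nonempty interior. Then no rule has a radius that tends to zero. On a cube with fixed eigenvalue bounds, the radius must be a constant fraction of the one that admits every mixture, uniformly in $n$ and $N$. If the means range over a box and the covariances are diagonal, which includes $n=1$, the optimal radius has order $(\log N)^{-4/3}$.

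Both results come from a sharp comparison with the ordinary Wasserstein-2 distance. Mixtures at Wasserstein-2 distance $\varepsilon$ can have parameter-space distance of order one in the first model. In the second, the largest possible distance has order $(\log(1/\varepsilon))^{-2/3}$. The lower bounds hold locally at every finite mixture with an interior component. For any constraint that this component's mean satisfies strictly, they force a loss in certified probability of order one and $(\log N)^{-2/3}$, respectively.

## 1. Introduction

Consider the robust chance-constrained program
$$\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad \inf_{\nu\in\mathfrak D}\ \nu[\xi^\top x\le b]\ge\theta, \tag{1}$$
where the random vector $\xi\in\mathbb R^n$ follows a Gaussian mixture. Dey and Mehrotra [8] build $\mathfrak D$ in the space of Gaussian parameters. They fix a compact set $\mathcal S=\Theta\times\Xi$ of pairs $s=(m,Q)$ of a mean and a positive definite covariance. A probability measure $P$ on $\mathcal S$ is a *mixing law* of $\mu_P=\int\mathcal N(s)\,dP(s)$. Let $\mathcal W$ be the Wasserstein-2 distance between mixing laws, with the Bures–Wasserstein ground metric. For a nominal law $\hat P$, their ambiguity set is
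$$\mathfrak D(\hat P,\rho)=\{\mu_P:\ \mathcal W^2(\hat P,P)\le\rho\}. \tag{2}$$
They derive a semi-infinite reformulation of (1) and a cutting-surface algorithm for it.

### 1.1. Equivalence of Distances and Coverage

The transport result behind (2) is [8, Theorem 3]. It shows that
$$D(\mu,\nu)=\min\{\mathcal W(P,P'):\ \mu_P=\mu,\ \mu_{P'}=\nu\} \tag{3}$$
equals the data-space transport distance restricted to couplings that are mixtures of Gaussians with marginal parameters in $\mathcal S$. In particular, $W_2\le D$. If all means and all degenerate covariances are allowed, every coupling is such a mixture and $D=W_2$. Our first question is how much of this equivalence with $W_2$ survives on the compact supports that the algorithm requires.

The second question is statistical. The set (2) is meant to protect against errors in fitting the mixture. The standard way to certify such protection is to choose $\rho$ so that the set contains the true distribution with high probability [15]. We ask how small such a radius can be.

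A mixture can have many mixing laws, and (2) needs to contain only one of them. Non-identifiability alone therefore answers neither question.

### 1.2. Contributions

Table 1 summarizes the answers for the two families of supports in Assumption 1 below. Every entry is sharp up to constant factors.

**Table 1.** Orders of magnitude for a fixed support, with no fixed bound on the number of components.

| Covariances | Largest $D$ when $W_2\le\varepsilon$ | Smallest $\rho$ with coverage | Loss in certified probability |
|---|---|---|---|
| Semidefinite interval, $n\ge2$ | $1$ | $1$ | $1$ |
| Diagonal, $n\ge1$ | $(\log\frac1\varepsilon)^{-2/3}$ | $(\log N)^{-4/3}$ | $(\log N)^{-2/3}$ |

**1.2.1. Optimal transport.** We identify a class of finite mixtures whose mixing law is unique, even among continuous laws. With full covariances, two such mixtures can be arbitrarily close while their mixing laws stay apart. With diagonal covariances this cannot happen, and we find the exact modulus of continuity (Theorem 1). The exponent arises because $d$ moments resolve only about $d^{2/3}$ oscillations in the component mean when the variance is also free.

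**1.2.2. Radius calibration.** The lower bounds allow any data-dependent nominal law and radius. They apply even when the samples come from a single Gaussian. In the diagonal case, a moment-fitting rule attains the bound (Theorem 2).

**1.2.3. Chance constraints.** No choice of nominal law can offset the large radius. The robust probability in (1) falls below the true one by the amount in Table 1, for constraints that the mean of an interior component satisfies strictly (Theorem 3).

### 1.3. Organization

Section 2 reviews related work and Section 3 states the results. Section 4 proves stability for diagonal covariances. Section 5 constructs the examples, and Section 6 applies them to calibration and to (1). Standard tools and two routine proofs are in the appendices.

### 1.4. Notations and Basic Definitions

We write $d_{\rm BW}(s,s')=W_2(\mathcal N(s),\mathcal N(s'))$, and $\mathbb{GM}(\mathcal S)$ for the set of all mixtures $\mu_P$. A mixture is *finite* if it has a finitely supported mixing law. As in [8], the squared quantity $\rho$ is called the radius. The standard normal distribution function is $\Phi$, and $B$ is a standard real Brownian motion.

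Positive constants $c,C$ may change from line to line. They may depend on $\mathcal S$, hence on $n$, and on the fixed objects $\mu^\circ,\mathcal K,\beta$ introduced below. They never depend on $N$, $\varepsilon$, the degree $d$ or the calibration rule.

**Definition 1.** A *calibration rule* is a measurable map from $N$ independent samples to a pair $(\hat P,\hat\rho)$. It *covers* $\mu$ when $\mu\in\mathfrak D(\hat P,\hat\rho)$. For $\alpha\in(0,1/2)$, it is *$\alpha$-honest* if, for every finite $\mu\in\mathbb{GM}(\mathcal S)$, it covers $\mu$ with probability at least $1-\alpha$ under sampling from $\mu$.

## 2. Literature Review

Three lines of work are relevant: calibration of Wasserstein sets, transport and estimation for mixtures, and approximation by solutions of the heat equation.

### 2.1. Calibration of Wasserstein Ambiguity Sets

Mohajerin Esfahani and Kuhn [15] obtain out-of-sample guarantees from coverage. For data-space balls, the necessary radius decays polynomially in $N$ [10]. Guarantees for a particular decision problem can hold at smaller radii without coverage [3], and our bounds do not restrict that approach. The radii in the case study of [8] are set experimentally.

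### 2.2. Transport and Estimation for Gaussian Mixtures

The distance between finite mixtures is due to Chen, Georgiou and Tannenbaum [5] and Delon and Desolneux [7]. It uses the unique finite representation of a mixture [24]. Discretizing a Gaussian shows that this distance is not equivalent to $W_2$. That example says nothing about (3), where the Gaussian may be represented afresh.

With a bounded number of components, mixing laws can be estimated at polynomial rates [11, 16, 25]. For unrestricted location mixtures with known variance, the Wasserstein rate is $(\log N)^{-1/2}$ [6]. With bounded means on the line, the $W_1$ rate is $\log\log N/\log N$ [23]. Bariletto, Le, Rinaldo and Ho [1] treat one unknown covariance shared by all components. Our use of moment matching and moment fitting follows Wu and Yang [23].

The closest negative result is that of Le, Bariletto, Rinaldo and Ho [13]. They show that a differential equation satisfied by the kernel, such as the heat equation, destroys identifiability and obstructs estimation of the mixing law. This obstruction is already present for $n=1$, where we show that the coverage radius does tend to zero. A lower bound for coverage must separate *all* mixing laws of one mixture from *all* mixing laws of another.

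### 2.3. Heat Polynomials and Stopped Brownian Motion

Our splitting operation is classical parabolic sweeping [9]. Heat polynomials were studied by Rosenbloom and Widder [21], and qualitative Runge approximation for the heat equation goes back to Jones [12]. We need a sharp rate in terms of the boundary data, which we have not found in the literature. To pass from smooth test functions to $W_2^2$, we use a form of an inequality of Rio [18], extended to all dimensions by Bołbotowski and Bouchitté [4].

## 3. Parameter Supports and Main Results

**Assumption 1.** There are matrices $0\prec\underline Q\prec\overline Q$ such that one of the following holds.

- **(F)** $n\ge2$, $\Theta$ is a polytope with nonempty interior, and $\Xi=\{Q:\underline Q\preceq Q\preceq\overline Q\}$.
- **(D)** $n\ge1$, $\Theta$ is an axis-parallel box with nonempty interior, $\underline Q$ and $\overline Q$ are diagonal, and $\Xi$ consists of the diagonal matrices between them.

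The convex support suggested in [8, Appendix B], a box times a semidefinite interval, has the form (F). As in the theory of [8], the support is fixed in advance.

**Assumption 2.** The finite mixture $\mu^\circ\in\mathbb{GM}(\mathcal S)$ has a component $(m^\circ,Q^\circ)$ of weight $w^\circ>0$ with $m^\circ\in\operatorname{int}\Theta$ and $Q^\circ\succ\underline Q$.

**Theorem 1 (Comparison with $W_2$).** *Under Assumption 1, let*
$$\Omega(\varepsilon)=\sup\{D(\mu,\nu):\ \mu,\nu\in\mathbb{GM}(\mathcal S),\ W_2(\mu,\nu)\le\varepsilon\},\qquad 0<\varepsilon\le\tfrac12.$$
*In case (F), $\Omega(\varepsilon)\ge c$. In case (D),*
$$c\,(\log(1/\varepsilon))^{-2/3}\le\Omega(\varepsilon)\le C\,(\log(1/\varepsilon))^{-2/3}.$$
*Under Assumption 2, both lower bounds hold with $\mu,\nu$ restricted to finite mixtures within $W_2$-distance $\varepsilon$ of $\mu^\circ$.*

Thus in case (F) the identity of [8] cannot be supplemented by any bound $D\le f(W_2)$ with $f(0+)=0$.

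For $N\ge2$, put $r_N=1$ in case (F) and $r_N=(\log N)^{-2/3}$ in case (D).

**Theorem 2 (Optimal radius).** *Let Assumptions 1 and 2 hold and let $N\ge2$.*

*(i) Under sampling from $\mu^\circ$, every $\alpha$-honest rule has $\hat\rho\ge c\,r_N^2$ with probability at least $1-2\alpha-1/N$. Honesty is needed only for mixtures with at most $C(\log N)^n$ components.*

*(ii) In case (D), there is a rule with finitely supported $\hat P$ and $\hat\rho=C\,r_N^2$ that covers each $\mu\in\mathbb{GM}(\mathcal S)$ with probability at least $1-N^{-1/2}$.*

*(iii) Let $n\ge2$, $\Theta=[-M,M]^n$, $\Xi=\{\delta I\preceq Q\preceq\Lambda I\}$ and $h=\min\{M^2,\Lambda-\delta\}$. There is a single Gaussian with parameters in $\mathcal S$ under which every $\alpha$-honest rule, for every $N$, has*
$$\hat\rho\ge10^{-4}\lfloor n/2\rfloor\,h^2/\Lambda$$
*with probability at least $1-2\alpha$.*

In the setting of (iii), the radius $n(4M^2+\Lambda)$ already admits every mixture. Data can therefore reduce the radius by at most a factor independent of $n$ and $N$.

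Define the loss in certified probability by
$$\operatorname{Loss}(x,b)=\mu^\circ[\xi^\top x\le b]-\inf_{\nu\in\mathfrak D(\hat P,\hat\rho)}\nu[\xi^\top x\le b].$$

**Theorem 3 (Price of coverage).** *Let Assumptions 1 and 2 hold and let $N\ge2$. Let $\mathcal K$ be a compact set of pairs $(x,b)$ with $x\ne0$ and $x^\top m^\circ<b$. Under sampling from $\mu^\circ$, every $\alpha$-honest rule satisfies*
$$\operatorname{Loss}(x,b)\ge c\,r_N\qquad\text{for all }(x,b)\in\mathcal K$$
*with probability at least $1-2\alpha-1/N$. In case (D), the rule of Theorem 2(ii) has $\operatorname{Loss}\le C\,r_N$ on $\mathcal K$ with probability at least $1-N^{-1/2}$.*

## 4. Stability for Diagonal Covariances

From now on we write $Q=\underline Q+A$ with $A\succeq0$, and describe a parameter by $(m,A)$.

### 4.1. Splitting a Gaussian Component

**Lemma 1.** *Suppose $A-Tvv^\top\succeq0$, and let $\tau\le T$ be a stopping time of $B$. Then*
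$$\mathcal N(m,\underline Q+A)=\mathbb E\,\mathcal N\bigl(m+B_\tau v,\ \underline Q+A-\tau vv^\top\bigr).$$

*Proof.* For $\zeta\in\mathbb R^n$, the process $\exp(i\zeta^\top vB_t+t(\zeta^\top v)^2/2)$ is a bounded martingale on $[0,T]$. Optional stopping shows that the characteristic functions agree. ∎

We call this operation *splitting along $v$*.

In the rest of this section we assume (D). After a translation, each coordinate pair $(m_i,A_{ii})$ ranges over a rectangle $R=[-M,M]\times[0,a]$. The point $(m,t)\in R$ stands for $\mathcal N(m,\delta+t)$. The numbers $M,a,\delta$ may depend on $i$, which we suppress. The bottom and the two sides of $R$ form the set
$$U=([-M,M]\times\{0\})\cup(\{-M,M\}\times[0,a]).$$

For $(m,t)\in R$, let $\omega_{m,t}$ be the law of $(m+B_\tau,t-\tau)$, where $\tau$ is the first time this process lies in $U$. It is a point mass if $(m,t)\in U$, and it has no atoms otherwise. For a mixing law $P$, define the *swept law*
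$$P^*=\int\bigotimes_{i=1}^n\omega_{m_i,A_{ii}}\,dP .$$
It is supported on $U^n$, and $\mu_{P^*}=\mu_P$ by Lemma 1.

**Remark 1.** For $t>0$, the point mass at $(0,t)$ and $\omega_{0,t}$ are distinct symmetric laws with bounded means and the same mixture. So the identifiability statement in Theorem 1(2) of the arXiv version of [19] needs further hypotheses. We do not use it.

### 4.2. Approximation by Heat Polynomials

Let $\mathcal H_d$ be the span of the moment functions $(m,t)\mapsto\int y^j\,d\mathcal N(m,\delta+t)(y)$, $0\le j\le2d+1$. Equivalently, it is the space of polynomial solutions of $u_t=\frac12u_{mm}$ of degree at most $d$ in $t$. Each such solution equals $Ep+Oq$, where $p=u(0,\cdot)$, $q=u_m(0,\cdot)$ and
$$Ep=\sum_{j\ge0}\frac{2^jp^{(j)}(t)\,m^{2j}}{(2j)!},\qquad Oq=\sum_{j\ge0}\frac{2^jq^{(j)}(t)\,m^{2j+1}}{(2j+1)!}. \tag{4}$$
Conversely, any polynomials $p,q$ of degree at most $d$ give an element of $\mathcal H_d$.

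Suppose $\deg p\le l$ and $|p|\le1$ on $[0,a]$. Markov's inequality (A.1) and $\binom{3j}{j}\le8^j$ give, for $t\in[0,a]$,
$$\frac{2^j|p^{(j)}(t)|M^{2j}}{(2j)!}\le\frac{(4M^2l^2/a)^j}{j!\,(2j)!}\le\frac{(\kappa l^{2/3})^{3j}}{(3j)!},\qquad \kappa=(32M^2/a)^{1/3}. \tag{5}$$
Hence $|Ep|\le e^{\kappa l^{2/3}}$ and $|Op|\le Me^{\kappa l^{2/3}}$ on $R$. This estimate is the source of the exponent $2/3$ in both the upper and the lower bound.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $d\ge1$, $k=c_0d^{2/3}$ and $z^2\in[-k^2,0]\cup i[-2k,2k]$. Then $e_z(m,t)=\exp(zm+z^2t/2)$ is within $C\exp(-d^{2/3})$, uniformly on $R$, of an element of $\mathcal H_d+i\mathcal H_d$.*

*Proof.* Put $\eta=(\kappa+3)d^{-1/3}$. We may assume $\eta\le1$, since bounded values of $d$ are absorbed into $C$.

On the Bernstein ellipse of $[0,a]$ with parameter $e^\eta$, we have $\operatorname{Re}t\ge-a\eta^2/2$ and $|\operatorname{Im}t|\le a\eta$. There the function $p(t)=e^{z^2t/2}$ satisfies
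$$|p|\le\exp(ak^2\eta^2/4+ak\eta)\le\exp(d^{2/3}),$$
provided $c_0$ is small. By (A.1), its Chebyshev expansion $p=\sum_lp_lT_l$ on $[0,a]$ has $|p_l|\le2\exp(d^{2/3}-l\eta)$.

Since $p$ is entire, the expansion can be differentiated termwise. By (5), the resulting double series converge absolutely, so
$$e_z=Ep+z\,Op=\sum_lp_l\,(ET_l+z\,OT_l).$$
Keep the terms with $l\le d$. For $l>d$ we have $\kappa l^{2/3}\le\kappa ld^{-1/3}$. The error is therefore at most
$$2(1+M|z|)\sum_{l>d}\exp(d^{2/3}-3ld^{-1/3})\le Cd\exp(-2d^{2/3})\le C\exp(-d^{2/3}).\qquad∎$$

For $f\in C(U)$, let $\|f\|$ be its maximum norm on $U$. Let $\|f\|_{2,\infty}$ be the largest of its $W^{2,\infty}$ norms on the three edges. Only continuity is required at the corners.

**Proposition 1.** *There are linear maps $J_d:C(U)\to\mathcal H_d$, $d\ge1$, such that*
$$\|J_df\|\le C\|f\|,\qquad\|f-J_df\|\le Cd^{-4/3}\|f\|_{2,\infty}.$$

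*Proof.* Take $k$ from Lemma 2. Let $V$ be convolution with the probability density proportional to $(\sin(ky/4)/y)^4$. This density is even, has second moment $C/k^2$, and has spectrum in $[-k,k]$. So $V$ maps periodic functions to trigonometric polynomials with frequencies at most $k$, and
$$\|g-Vg\|_\infty\le Ck^{-2}\|g''\|_\infty.$$
It also commutes with differentiation and does not increase the maximum norm.

*Step 1: the sides.* Extend $f(\pm M,\cdot)$ to $2a$-periodic functions by a fixed linear operator that is bounded in both the maximum norm and $W^{2,\infty}$. For example, use the reflection $3g(-t)-2g(-2t)$ at $0$, its analogue at $a$, and a cutoff. Apply $V$ to obtain $g_\pm(t)=\sum_{|\zeta|\le k}g_{\pm,\zeta}e^{i\zeta t}$, where $\zeta\in(\pi/a)\mathbb Z$. With $z_\zeta^2=2i\zeta$, set
$$u_1(m,t)=\sum_\pm\sum_\zeta g_{\pm,\zeta}\,e^{i\zeta t}\,\frac{\sinh(z_\zeta(M\pm m))}{\sinh(2Mz_\zeta)}.$$
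For $\zeta=0$ the fraction means $(M\pm m)/(2M)$.

This is a real solution of the heat equation, periodic in $t$, with side values $g_\pm$. Any such solution is bounded by its side values, because $\pm u_1+\epsilon m^2$ cannot have an interior maximum on the cylinder. Applying this to $u_1$ and to $\partial_tu_1=\frac12\partial_{mm}u_1$ gives
$$|u_1|\le C\|f\|,\qquad|\partial_{mm}u_1|\le C\|f\|_{2,\infty}.$$

*Step 2: the bottom.* Let $u_0(m)$ be the affine function with $u_0(\pm M)=f(\pm M,0)-g_\pm(0)$. Then $|u_0|\le Ck^{-2}\|f\|_{2,\infty}$.

The remainder $r=f(\cdot,0)-u_1(\cdot,0)-u_0$ vanishes at $\pm M$. Its extension by odd reflection at these points is $4M$-periodic and has $\|r''\|_\infty\le C\|f\|_{2,\infty}$. Hence $Vr=\sum_{0<\zeta\le k}r_\zeta\sin(\zeta(m+M))$, where $\zeta\in(\pi/2M)\mathbb Z$. Set
$$u_2(m,t)=\sum_\zeta r_\zeta\sin(\zeta(m+M))\,e^{-\zeta^2t/2}.$$

The sum $u=u_0+u_1+u_2$ equals $g_\pm+u_0(\pm M)$ on the sides and $f-r+Vr$ on the bottom. It depends linearly on $f$, and
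$$\|u\|\le C\|f\|,\qquad\|f-u\|\le Ck^{-2}\|f\|_{2,\infty}.$$

*Step 3: polynomials.* The function $u$ is an affine function of $m$ plus $O(k)$ exponentials covered by Lemma 2. Their coefficients are $O(\|f\|)$, since $|\operatorname{Re}z_\zeta|\ge\sqrt{\pi/a}$ for $\zeta\ne0$. Replace each exponential by its approximant and take the real part. This defines $J_df$ and adds an error of at most $Ck\exp(-d^{2/3})\|f\|$. ∎

### 4.3. Recovering the Swept Law from Moments

For distributions on $\mathbb R^n$, define
$$\Delta_d(\mu,\nu)=\max_{\gamma\in\{0,\dots,2d+1\}^n}\frac1{\sqrt{\gamma!}}\Bigl|\int y^\gamma\,d(\mu-\nu)\Bigr|.$$

**Proposition 2.** *If $P,P'$ are supported on $U^n$ and $d\ge1$, then*
$$\mathcal W^2(P,P')\le Cd^{-4/3}+C^d\Delta_d(\mu_P,\mu_{P'}).$$

*Proof.* By (A.2), it suffices to bound the Euclidean transport cost on $R^n\subset\mathbb R^{2n}$.

We first produce a smooth test function, as in [4, 18]. An optimal coupling is supported on pairs $(s,s')$ with $s'\in\partial\varphi(s)$, for a closed convex function $\varphi$ [22]. Let
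$$\psi(z)=\min_s\{\varphi(s)+|z-s|^2/2\},\qquad F(z)=\psi(2z)-|z|^2.$$
The function $\psi$ is convex with a 1-Lipschitz gradient, so $\nabla F$ is 2-Lipschitz. For coupled pairs, $\nabla\psi(s+s')=s'$, and so $\nabla F((s+s')/2)=s'-s$. Expanding at the midpoint gives $F(s')-F(s)\ge|s'-s|^2/2$. Therefore
$$\mathcal W^2(P,P')\le C\int F\,d(P'-P).$$
After subtracting a constant from $F$, both $F$ and $\nabla F$ are bounded by $C$ on $R^n$.

Apply $J_d$ in each of the $n$ coordinate pairs to obtain $u\in\mathcal H_d^{\otimes n}$. Telescoping and Proposition 1 give $|u|\le C$ and $|F-u|\le Cd^{-4/3}$ on $U^n$. Write
$$u(s)=\sum_\gamma u_\gamma\int y^\gamma\,d\mathcal N(s)(y).$$
It remains to show that $|u_\gamma|\sqrt{\gamma!}\le C^d$. Working one coordinate at a time, we may assume $n=1$.

In that case the $u_j$ are the coefficients of the polynomial $u(\cdot,-\delta)$. By the maximum principle, $|u|\le C$ on $R$. So in (4), $|p|\le C$ and $|q|\le Cd^2$ on $[0,a]$. By (A.1), both are at most $C^d$ on the disc $|t+\delta|\le1$. Cauchy's estimate gives
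$$|p^{(j)}(-\delta)|+|q^{(j)}(-\delta)|\le C^dj!.$$
The claim follows from (4) and $j!\le\sqrt{(2j)!}$. ∎

**Corollary 1.** *Let $n=1$. Two mixing laws on $R$ of the same mixture give equal mass to each point of $U$.*

*Proof.* Letting $d\to\infty$ in Proposition 2 shows that their swept laws agree. Sweeping fixes the mass on $U$ and creates no new atoms. ∎

## 5. Nearby Mixtures with Distant Mixing Laws

For $\beta>0$, let $H_\beta=\{(m,A):m\in\Theta,\ |m-m^\circ|\le\beta,\ A=0\}$. The lower bounds rest on the following construction.

**Proposition 3.** *Let Assumptions 1 and 2 hold and fix $\beta>0$. For each $d\ge1$ there are mixing laws $P_d^\pm$ with at most $Cd^n$ atoms, whose mixtures $\mu_d^\pm$ satisfy the following.*

*(a) The moments of $\mu_d^\pm$ and $\mu^\circ$ agree up to total degree $d$.*

*(b) $P_d^\pm$ is the only mixing law of $\mu_d^\pm$ on $\mathcal S$.*

*(c) $\mathcal W(P_d^+,P_d^-)\ge c$ in case (F), and $\mathcal W(P_d^+,P_d^-)\ge cd^{-2/3}$ in case (D).*

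*(d) $P_d^+(H_\beta)\ge c$.*

Section 5.1 gives the uniqueness criterion for (b). Sections 5.2 and 5.3 provide the separation in (c).

### 5.1. Mixtures with a Unique Mixing Law

**Definition 2.** A parameter $(m,A)$ is *terminal* if $m$ is a vertex of the polytope $\Theta\cap(m+\operatorname{range}A)$.

These are the components that cannot be split without their means leaving $\Theta$. In case (D) they are the points of $U^n$.

**Lemma 3.** *Under Assumption 1, let $P$ be supported on finitely many terminal parameters $(m_j,A_j)$. Then $P$ is the only mixing law of $\mu_P$ on $\mathcal S$.*

*Proof.* Let $\mu_{P'}=\mu_P$. Dividing characteristic functions by that of $\mathcal N(0,\underline Q)$ gives an identity between mixtures of possibly degenerate Gaussians:
$$\nu:=\int\mathcal N(m,A)\,dP=\int\mathcal N(m,A)\,dP'.$$

*Step 1: separate the affine supports.* Let $\mathcal L$ be the set of subspaces $L_j=m_j+\operatorname{range}A_j$. For $L\in\mathcal L$, put
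$$\tilde L=L\setminus\bigcup\{L'\in\mathcal L:\ L\not\subseteq L'\}.$$
These sets are pairwise disjoint. A Gaussian gives an affine subspace mass one if it is supported there, and mass zero otherwise. So it gives $\tilde L$ mass zero or one. Moreover, $\mathcal N(m_j,A_j)(\tilde L)=1$ exactly when $L_j=L$.

Let $P_L$ and $P'_L$ be the restrictions of $P$ and $P'$ to $\{(m,A):\mathcal N(m,A)(\tilde L)=1\}$. Both represent the restriction of $\nu$ to $\tilde L$, so their masses agree. These masses sum to one over $L$. It therefore suffices to prove $P_L=P'_L$. Both measures are carried by parameters with $m\in\Theta\cap L$ and $\operatorname{range}A\subseteq L_0$, where $L_0$ is the linear space parallel to $L$.

*Step 2: project onto lines.* Let $\bar m$ be a vertex of $\Theta\cap L$. The vectors $v\in L_0$ for which $\bar m$ uniquely maximizes $v^\top m$ on $\Theta\cap L$ form a nonempty open subset $\mathcal O$ of $L_0$.

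Fix $v\in\mathcal O$, and push $P_L$ and $P'_L$ forward by $(m,A)\mapsto(v^\top m,v^\top Av)$. Normalize their masses and add a common positive variance. We obtain two mixing laws of one univariate mixture, on a rectangle whose right side lies at $v^\top\bar m$. Corollary 1 gives
$$P'_L\{m=\bar m,\ v^\top Av=t\}=P_L\{m=\bar m,\ v^\top Av=t\}\qquad\text{for all }t\ge0. \tag{6}$$

Summing over the finitely many values of $t$ charged by $P_L$ shows that $P'_L\{m=\bar m\}\ge P_L\{m=\bar m\}$. Every mean in $P_L$ is a vertex, and the total masses agree. Hence equality holds at each vertex, and $P'_L$ charges no other means.

*Step 3: recover the covariances.* Let $j$ range over the atoms of $P_L$ with mean $\bar m$. By Step 2, for each $v\in\mathcal O$,
$$\prod_jv^\top(A-A_j)v=0\qquad P'_L\text{-a.e. on }\{m=\bar m\}.$$
Using a countable dense set of $v$, we see that for almost every $A$ this polynomial vanishes on all of $L_0$. Then one factor vanishes on $L_0$. Both matrices have range in $L_0$, so $A=A_j$ for that $j$.

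Thus $P'_L$ is carried by the atoms of $P_L$. Choose $v\in\mathcal O$ for which the numbers $v^\top A_jv$ are distinct. Then (6) shows that the weights agree. ∎

### 5.2. Full Covariances: The Order of Splitting Matters

**Lemma 4.** *In case (F), every Gaussian with parameter $s\in\mathcal S$ has a mixing law concentrated on terminal parameters. This law can be chosen measurably in $s$, and equal to the point mass at $s$ when $s$ is terminal.*

*Proof.* See Appendix B.1. ∎

**Lemma 5.** *In case (F), under Assumption 2, $\mathcal N(m^\circ,Q^\circ)$ has two distinct mixing laws concentrated on terminal parameters. Both give positive mass to $H_\beta$.*

*Proof.* Let $A^\circ=Q^\circ-\underline Q\succ0$. Let $\ell$ be a line through the origin that is parallel to no facet of $\Theta$. Applying $(A^\circ)^{1/2}$ to a suitable orthonormal basis gives
$$A^\circ=\sum_{i=1}^nv_iv_i^\top,\qquad v_n\in\ell.$$
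Split along $v_1,\dots,v_n$ in turn, each for one unit of time, and stop altogether if the mean reaches $\partial\Theta$. Then apply Lemma 4. All covariances stay between $\underline Q$ and $Q^\circ$, so the result is a mixing law $P_\ell$ on $\mathcal S$.

With positive probability, the mean stays close to $m^\circ$ during all $n$ splits. Hence $P_\ell(H_\beta)>0$.

Also with positive probability, the first $n-1$ splits are completed in the interior and the last reaches $\partial\Theta$ before time one. At that point $\operatorname{range}A=\ell$, and the parameter is terminal by the choice of $\ell$. Hence
$$P_\ell\{\operatorname{range}A=\ell\}>0.$$

These events are disjoint for different $\ell$. Since $n\ge2$, there are uncountably many admissible lines. One probability measure charges only countably many disjoint events, so the laws $P_\ell$ are not all equal. ∎

### 5.3. Diagonal Covariances: Oscillations That Moments Miss

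**Lemma 6.** *Fix $(m_0,t_0)\in R$ with $|m_0|<M$ and $t_0>0$, and let $\omega=\omega_{m_0,t_0}$. For each $d\ge1$ there is $0<k\le Cd^{2/3}$ such that*
$$\inf_{u\in\mathcal H_d}\int|\cos(k(m-m_0))-u(m,t)|\,d\omega\ge c.$$

*Proof.* We may restrict attention to $u$ with $\int|u|\,d\omega\le2$, since any other $u$ has error at least one.

By (A.3), the density of $\omega$ is at least $c(M-|m|)$ on the bottom and at least $c$ on $\{\pm M\}\times[0,t_0/2]$. On each of these three segments, $u$ is a polynomial of degree at most $2d+1$. By Markov's inequality, $|u|$ is at least half its maximum on a subinterval of length $cd^{-2}$. That subinterval has $\omega$-mass at least $cd^{-4}$. Hence $|u|\le Cd^4$ on the three segments. By the maximum principle, $p=u(m_0,\cdot)$ is bounded by $Cd^4$ on $[0,t_0/2]$.

Let $\eta=(M-|m_0|)/2$. By (4), centered at $m_0$,
$$\bar u(y):=\frac{u(m_0+y,0)+u(m_0-y,0)}2=\sum_j\frac{2^jp^{(j)}(0)\,y^{2j}}{(2j)!}.$$
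Apply (5) with $(M,a)$ replaced by $(\eta,t_0/2)$, and call the resulting constant $\kappa'$. For $|y|\le\eta$ and $j\ge2\kappa'd^{2/3}$, the $j$th term is at most
$$Cd^4\Bigl(\frac{e\kappa'd^{2/3}}{3j}\Bigr)^{3j}\le Cd^4\,8^{-j}.$$
Take $K=\lceil C_1d^{2/3}\rceil$ with $C_1$ large. Then on $[-\eta,\eta]$ the function $\bar u$ is within $1/100$ of a polynomial of degree at most $2K$.

Set $k=4\pi K/\eta$, so that $[-\eta,\eta]$ consists of $4K$ periods of $\cos ky$. The polynomial keeps its sign on at least $2K$ of them. On each such period, its $L^1$ distance from $\cos ky$ is at least $2/k$. Therefore
$$\int_{-\eta}^\eta|\cos ky-u(m_0+y,0)|\,dy\ \ge\int_{-\eta}^\eta|\cos ky-\bar u(y)|\,dy\ \ge\frac\eta\pi-\frac\eta{50}.$$
The density of $\omega$ is bounded below on this part of the bottom, which proves the claim. ∎

### 5.4. Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* We first construct laws $P^\pm$ on terminal parameters that satisfy (a) and (d). We also find a function $F$, 1-Lipschitz for $d_{\rm BW}$, such that $|\int F\,d(P^+-P^-)|$ obeys the lower bound in (c).

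In case (F), represent the component $(m^\circ,Q^\circ)$ by the two laws of Lemma 5. Represent the other components by Lemma 4, identically in $P^+$ and $P^-$. These are distinct mixing laws of $\mu^\circ$ and do not depend on $d$. Some 1-Lipschitz function $F$ therefore separates them.

In case (D), sweep the finite mixing law of $\mu^\circ$ to obtain $P^*$. The component $(m^\circ,Q^\circ)$ contributes $w^\circ\omega_1\otimes\dots\otimes\omega_n$, so $P^*(H_\beta)>0$. By Lemma 6 and the Hahn–Banach theorem, there is $g$ with $|g|\le1$ such that
$$\int ug\,d\omega_1=0\quad(u\in\mathcal H_d),\qquad\int\cos(k(m-m_1^\circ))\,g\,d\omega_1\ge c.$$
Obtain $P^\pm$ by replacing $\omega_1$ with the probability measures $(1\pm g)\omega_1$. The first identity gives (a). The function $F=k^{-1}\cos(k(m_1-m_1^\circ))$ separates $P^+$ and $P^-$ by at least $2cw^\circ/k\ge c'd^{-2/3}$. Their average is $P^*$, so (d) holds after exchanging the labels if necessary.

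In both cases, apply Richter's theorem (A.4) to $P^\pm$. Preserve the integrals of $F$, of the indicator of $H_\beta$, and of the moment functions of total degree at most $d$. The resulting laws $P_d^\pm$ have at most $Cd^n$ atoms, all terminal, and satisfy (a), (c) and (d). Lemma 3 gives (b). ∎

**Lemma 7.** *Under Assumption 1, if $\mu,\nu\in\mathbb{GM}(\mathcal S)$ have the same moments up to total degree $d$, then $\mathrm{TV}(\mu,\nu)+W_2(\mu,\nu)\le Ce^{-cd}$.*

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 1.* A mixture $\mu^\circ$ satisfying Assumption 2 always exists. Take $d=\lceil C\log(1/\varepsilon)\rceil$. Lemma 7 gives $W_2(\mu_d^\pm,\mu^\circ)\le\varepsilon/2$. By Proposition 3(b), $D(\mu_d^+,\mu_d^-)=\mathcal W(P_d^+,P_d^-)$. Part (c) then gives both lower bounds.

For the upper bound in case (D), every $\mu\in\mathbb{GM}(\mathcal S)$ satisfies
$$\int|y|^{2j}\,d\mu\le C^jj!. \tag{7}$$
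For $|\gamma|=j$ we have $|y^\gamma-y'^\gamma|\le j|y-y'|(|y|+|y'|)^{j-1}$ and $j!\le n^j\gamma!$. The Cauchy–Schwarz inequality then gives $\Delta_d(\mu,\nu)\le C^dW_2(\mu,\nu)$. Applying Proposition 2 to the swept laws yields
$$D^2(\mu,\nu)\le Cd^{-4/3}+C^d\varepsilon.$$
Choose $d=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small. If this is zero, use $D\le\operatorname{diam}\mathcal S$. ∎

## 6. Calibration and the Robust Chance Constraint

### 6.1. Proof of Theorem 2

*Part (i).* We use the usual two-point argument for honest confidence sets; see [14]. Choose $d=\lceil C_2\log N\rceil$ with $C_2$ so large that $\mathrm{TV}(\mu_d^\pm,\mu^\circ)\le1/(2N^2)$. The laws of the whole sample then differ by at most $1/(2N)$.

Let $\mathcal E$ be the event that the rule covers both $\mu_d^+$ and $\mu_d^-$. By honesty, $\mathcal E$ has probability at least $1-2\alpha-1/N$ under $\mu^\circ$. On $\mathcal E$, uniqueness of the mixing laws gives
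$$\mathcal W^2(\hat P,P_d^\pm)\le\hat\rho,\qquad\text{and hence}\qquad\hat\rho\ge\tfrac14\mathcal W^2(P_d^+,P_d^-). \tag{8}$$
Proposition 3(c) completes the proof. Only the two mixtures $\mu_d^\pm$ were used.

*Part (ii).* Let $\hat\mu$ be the empirical distribution. Fix a weakly dense sequence of finitely supported laws on $U^n$. Let $\hat P$ be the first one for which $\Delta_d(\mu_{\hat P},\hat\mu)$ is within $1/N$ of the infimum over the sequence. The swept law $P^*$ of the true mixture $\mu$ lies in the closure of the sequence, so
$$\Delta_d(\mu_{\hat P},\mu)\le2\Delta_d(\hat\mu,\mu)+1/N.$$

By (7), $\mathbb E\,\Delta_d^2(\hat\mu,\mu)\le C^d/N$. Proposition 2 and Chebyshev's inequality give $\mathcal W^2(\hat P,P^*)\le Cd^{-4/3}$, except with probability $C_3^d/N$. Take $d=\lfloor c\log N\rfloor$ with $c$ so small that $C_3^d\le\sqrt N$. For the finitely many $N$ with $d=0$, enlarge the constant so that $\hat\rho\ge(\operatorname{diam}\mathcal S)^2$.

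*Part (iii).* Take $A^\circ=hI$ and $m^\circ=(M-\sqrt h,0,M-\sqrt h,0,\dots)$. Let $P^-$ be the coordinatewise swept law. It is concentrated on terminal parameters with diagonal covariance.

To define $P^+$, group the coordinates into $\lfloor n/2\rfloor$ pairs. In each pair, independently, run the construction of Lemma 5 with
$$v_1=\sqrt{h/2}\,(1,-1)^\top,\qquad v_2=\sqrt{h/2}\,(1,1)^\top.$$
Sweep the last coordinate if $n$ is odd. Products of terminal parameters are terminal.

In each pair the initial mean is at distance at least $\sqrt h$ from every side, and exactly $\sqrt h$ from the right side. Consider two independent events.

- The first Brownian motion stays in $(-\sqrt2,\sqrt2)$ up to time one and ends at a nonnegative value. The probability is at least $\frac12(1-4\Phi(-\sqrt2))>1/3$.
- The second reaches $\sqrt2$ by time $1/2$. The probability is $2\Phi(-2)>1/22$.

On both events, the first split is completed and the second reaches the boundary by time $1/2$. The resulting parameter is terminal and has off-diagonal entry at least $h/4$. With $F=\sum_{i\ne j}Q_{ij}^2$, this gives
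$$\int F\,dP^+\ge\lfloor n/2\rfloor\,h^2/(8\cdot66).$$

Apply Richter's theorem, preserving moments up to degree $d$ and the integral of $F$. The law $P_d^-$ still has diagonal covariances. By (A.2),
$$\mathcal W^2(P_d^+,P_d^-)\ge\frac1{4\Lambda}\int F\,dP_d^+\ge\frac{\lfloor n/2\rfloor\,h^2}{2112\,\Lambda}.$$
By Lemmas 3 and 7, (8) holds with probability at least $1-2\alpha-CNe^{-cd}$. Let $d\to\infty$, and note that $4\cdot2112<10^4$. ∎

**Remark 2.** It matters that (2) fixes one nominal mixing law. For fixed $\mu$, compactness gives $D(\mu,\nu)\to0$ as $\nu\to\mu$. So the interiors of finitely many $D$-balls of any given radius cover $\mathbb{GM}(\mathcal S)$. By the Lebesgue number lemma, an accurate $W_2$ estimate selects a ball containing the truth. Thus $D$-balls, with possibly continuous mixtures as centers, can shrink in case (F). They are different from the sets (2), for which the reformulation in [8] is derived.

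### 6.2. Proof of Theorem 3

For $(x,b)\in\mathcal K$, put
$$G(m,Q)=\Phi\Bigl(\frac{b-x^\top m}{\sqrt{x^\top Qx}}\Bigr),$$
so that $\mu_P[\xi^\top x\le b]=\int G\,dP$. By compactness and (A.2), $G$ is Lipschitz for $d_{\rm BW}$, uniformly over $\mathcal K$. Fix $\beta$ so small that $b-x^\top m\ge c$ on $H_\beta$ for all $(x,b)\in\mathcal K$.

The next lemma shows that a law with mass at the smallest covariance is far from being the worst case, wherever the ball is centered.

**Lemma 8.** *Suppose $\mathcal W^2(\hat P,P)\le\rho$ and $P(H_\beta)\ge p_0>0$. There is $P'$ with $\mathcal W^2(\hat P,P')\le\rho$ such that, for all $(x,b)\in\mathcal K$,*
$$\int G\,dP'\le\int G\,dP-c\min\{\sqrt\rho,1\}.$$
*Here $c$ may depend on $p_0$, but not on $\hat P$, $P$ or $\rho$.*

*Proof.* We may assume $\rho\le(\operatorname{diam}\mathcal S)^2$. Couple $\hat P$ and $P$ optimally, and let $\epsilon\in[0,1]$. Whenever a nominal component $(\hat m,\hat Q)$ is coupled with a point of $H_\beta$, change the covariance of that point from $\underline Q$ to
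$$Q'=(1-\epsilon)\hat Q+\epsilon\overline Q\in\Xi.$$
Call the resulting law $P_\epsilon$.

By (A.2), the covariance part of the new cost is at most $C_4\epsilon^2$. Hence $\mathcal W^2(\hat P,P_\epsilon)\le\rho+C_4\epsilon^2$. Also $Q'\succeq\underline Q+\epsilon(\overline Q-\underline Q)$, so $x^\top Qx$ increases by at least $c\epsilon$. Since $b-x^\top m\ge c$ on $H_\beta$,
$$\int G\,dP_\epsilon\le\int G\,dP-cp_0\epsilon.$$

For a small $\eta>0$, set $\epsilon=\sqrt{\eta\rho/C_4}$ and $P'=(1-\eta)P_\epsilon+\eta\hat P$. Then $\mathcal W^2(\hat P,P')\le(1-\eta)(1+\eta)\rho\le\rho$. The Lipschitz bound gives $\int G\,d\hat P\le\int G\,dP+C\sqrt\rho$. Therefore
$$\int G\,d(P'-P)\le\Bigl(C\eta-(1-\eta)cp_0\sqrt{\eta/C_4}\Bigr)\sqrt\rho.$$
For a sufficiently small fixed $\eta$, we have $\epsilon\le1$ and the bracket is negative. ∎

*Proof of Theorem 3.* Work on the event $\mathcal E$ of Section 6.1. By (8) and Proposition 3(d), Lemma 8 applies to $P_d^+$. Hence, throughout $\mathcal K$,
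$$\operatorname{Loss}(x,b)\ge c\,\mathcal W(P_d^+,P_d^-)-\mathrm{TV}(\mu_d^+,\mu^\circ).$$
The first term is at least $c$ in case (F) and at least $cd^{-2/3}$ in case (D). The second is at most $Ce^{-cd}$, which is at most half the first if $C_2$ is large. This proves the lower bound.

For the upper bound, suppose the rule covers $\mu^\circ$. Every member of $\mathfrak D(\hat P,\hat\rho)$ then has a mixing law within distance $2\sqrt{\hat\rho}$ of a mixing law of $\mu^\circ$. Since $G$ is Lipschitz, $\operatorname{Loss}\le C\sqrt{\hat\rho}\le Cr_N$. ∎

### 6.3. Implications for Practice

Suppose an ordinary $W_2$ ball of radius $r$ contains $\mu^\circ$. The projections of $\mu^\circ$ on unit vectors have uniformly bounded densities. So the loss on any half-space is at most $\inf_{t>0}(Ct+4r^2/t^2)=O(r^{2/3})$. Such balls can be calibrated with polynomially small $r$ [10]. By Theorem 3, they eventually certify higher probabilities on $\mathcal K$ than any honest set of the form (2), although they ignore the mixture structure.

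This does not contradict the out-of-sample gains reported in [8]. It shows that a small $\rho$ should be justified by validation or by a bound on the constraint itself, unless the number of components is known to be small. Our constants are not optimized, and the constant attached to a particular $\mu^\circ$ may be small.

## 7. Conclusion

For diagonal covariances, the parameter-space distance of [8] is controlled by $W_2$ with the sharp modulus $(\log(1/\varepsilon))^{-2/3}$, and the optimal coverage radius has order $(\log N)^{-4/3}$. For semidefinite intervals in dimension two or more, there is no modulus and the coverage radius does not shrink. The reason is that different orders of splitting a Gaussian lead to different terminal laws, each of which is approximated by laws that their mixtures determine uniquely. Spherical covariances and data-dependent supports are not covered by these results.

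## Appendix A. Known Results and Tools

**(A.1) Markov and Bernstein inequalities** [20]. Let $p$ be a polynomial of degree at most $l$ with $|p|\le1$ on $[0,a]$. Then $|p^{(j)}|\le(2l^2/a)^j/j!$ on $[0,a]$. Also $|p|\le e^{l\eta}$ inside the Bernstein ellipse $\{\frac a2(1+\cosh(\eta+i\vartheta)):\vartheta\in\mathbb R\}$. If a function is analytic and bounded by $K$ inside this ellipse, its $l$th Chebyshev coefficient on $[0,a]$ is at most $2Ke^{-l\eta}$ in modulus.

**(A.2) Bures and Frobenius distances.** If $\delta I\preceq Q,Q'\preceq\Lambda I$, then
$$\frac{\|Q-Q'\|_F^2}{4\Lambda}\le d_{\rm BW}^2(s,s')-|m-m'|^2\le\frac{\|Q-Q'\|_F^2}{4\delta}.$$
Indeed, the middle term is $\min\|X-Y\|_F^2$ over $XX^\top=Q$ and $YY^\top=Q'$ [2], and $Q-Q'=(X-Y)X^\top+Y(X-Y)^\top$. This gives the lower bound. Taking the symmetric square roots gives the upper bound.

**(A.3) Brownian motion in an interval.** Let $p_t(m_0,m)$ be the transition density of Brownian motion killed at $\pm M$, with $|m_0|<M$. For $t>0$ it is smooth on $[-M,M]$ and positive inside. By Hopf's lemma, $\partial_mp_t(m_0,\pm M)\ne0$. The exit time through $\pm M$ has density $\frac12|\partial_mp_t(m_0,\pm M)|$. Consequently, for $t$ in a compact subset of $(0,\infty)$, the exit densities are bounded below and $p_t(m_0,m)\ge c(M-|m|)$.

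**(A.4) Richter's theorem** [17]. Let $P$ be a probability measure concentrated on a measurable set $T$, and let $f_1,\dots,f_r$ be integrable. There is a probability measure with at most $r+1$ atoms, all in $T$, under which these functions have the same integrals.

## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 4

Let $\mathcal F$ be the face of $\Theta$ that contains $m$ in its relative interior. The parameter $(m,A)$ is terminal exactly when the subspace
$$\operatorname{range}A\cap\operatorname{span}(\mathcal F-m)$$
is trivial. Otherwise, let $v$ be the first nonzero column of the orthogonal projector onto this subspace, and let $T=1/(v^\top A^\dagger v)$. These are Borel functions of $(m,A)$. The matrix $A-Tvv^\top$ is positive semidefinite and has smaller rank than $A$.

Split along $v$ until time $T$, or until the mean reaches the relative boundary of $\mathcal F$ if that happens first. The new parameter lies in $\mathcal S$, and $\dim\mathcal F+\operatorname{rank}A$ has decreased. After at most $2n$ steps the parameter is terminal. By Lemma 1, every step preserves the mixture. ∎

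### B.2. Proof of Lemma 7

Choose $0<\delta<\Lambda$ with $\delta I\preceq Q\preceq\Lambda I$ on $\Xi$. Let $\mathcal N_0=\mathcal N(0,\Lambda I)$ and $q=1-\delta/\Lambda$. The density $d\mu/d\mathcal N_0$ lies in $L^2(\mathcal N_0)$, because $2Q^{-1}-\Lambda^{-1}I\succeq\Lambda^{-1}I$. Let $h_\gamma(\mu)$ be its coefficients in the orthonormal Hermite basis. For $\mu=\mu_P$ and $z\in\mathbb C^n$, the Hermite generating function gives
$$\Psi(z):=\sum_\gamma h_\gamma(\mu)\frac{z^\gamma}{\sqrt{\gamma!}}=\int\exp\Bigl(\frac{z^\top m}{\sqrt\Lambda}-\frac12z^\top(I-Q/\Lambda)z\Bigr)\,dP.$$
Hence $|\Psi(z)|\le\exp(C|z|+q|z|^2/2)$. Fix $1<\lambda<q^{-1/2}$. Orthogonality of monomials yields
$$\sum_\gamma\lambda^{2|\gamma|}h_\gamma(\mu)^2=\pi^{-n}\int_{\mathbb C^n}|\Psi(\lambda z)|^2e^{-|z|^2}\,dz\le C.$$

The same bound holds for $\nu$, and $h_\gamma(\mu)=h_\gamma(\nu)$ for $|\gamma|\le d$. The two densities therefore differ by at most $C\lambda^{-d}$ in $L^2(\mathcal N_0)$. By the Cauchy–Schwarz inequality,
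$$\int(1+|y|^2)\,d|\mu-\nu|\le C\lambda^{-d}.$$
This bounds the total variation distance. It also bounds $W_2$, since $W_2^2(\mu,\nu)\le2\int|y|^2\,d|\mu-\nu|$ by [22, Theorem 6.15]. ∎
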